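# MINIMAX RATE OF THE EMPIRICAL EDGEWORTH EXPANSION FOR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the one-term jackknife empirical Edgeworth expansion of a symmetric statistic of a simple random sample. We assume moments of orders $s\ge3$ and $r\ge3/2$ for the linear and quadratic kernels, a bound on third differences, and a Cramér type condition. For sampling fractions at most $1/3$, our bound is the minimax rate among all estimators. For a non-lattice linear kernel and negligible third differences, second order accuracy holds under a Lindeberg condition on third moments and a uniformly integrable moment of order $5/3$ of the quadratic kernel. The order $8/5$ suffices if the sampling fraction stays away from 0 and 1. When the fraction tends to 1, the jackknife is applied to only a part of the sample.

## 1. INTRODUCTION

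Let $(X_1,\dots,X_N)$ be a uniformly random ordering of a population $\mathcal X$ of $N$ distinct units. Let $T=\varphi(X_1,\dots,X_n)$, where $\varphi$ is a real function on the $n$-subsets of $\mathcal X$. Put
$$p=n/N,\qquad q=1-p,\qquad \tau^2=Npq,\qquad n_*=\min\{n,N-n\},$$
so that $n_*/2\le\tau^2\le n_*$. Hoeffding's decomposition (see [5]) reads
$$T=\mathbf ET+U_1+\dots+U_{n_*},\qquad U_j=\sum_{1\le i_1<\dots<i_j\le n}g_j(X_{i_1},\dots,X_{i_j}).$$
Suppose that $\sigma_1^2=\mathbf Eg_1^2(X_1)>0$. Set $\zeta=\tau\sigma_1$, $\xi=g_1/\sigma_1$, $\psi=\tau^2g_2/\sigma_1$, and abbreviate $\xi_i=\xi(X_i)$, $\psi_{ij}=\psi(X_i,X_j)$. Then
$$S:=\frac{T-\mathbf ET}{\zeta}=L+Q+R,\qquad L=\tau^{-1}\sum_{i\le n}\xi_i,\qquad Q=\tau^{-3}\sum_{i<j\le n}\psi_{ij}.$$
The one-term Edgeworth expansion of $F(x)=\mathbf P\{S\le x\}$ is
$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\,\Phi'''(x),\qquad \alpha=\mathbf E\xi_1^3,\quad\kappa=\mathbf E\psi_{12}\xi_1\xi_2 .$$
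We standardize by $\zeta$ because we shall not require a bounded second moment of $\psi$; see Remark 2.1.

The coefficients $\alpha$ and $\kappa$ are estimated from $X_1,\dots,X_{n+2}$. Choose $m\le n$, and let $K_1=\{n-m+1,\dots,n+1\}$ and $K_2=K_1\cup\{n+2\}$. For $k\in K_1$, let $T_{(k)}$ be the value of $\varphi$ at $X_1,\dots,X_{n+1}$ with $X_k$ deleted. For distinct $i,j\in K_2$, let $T_{(i,j)}$ be its value at $X_1,\dots,X_{n+2}$ with $X_i,X_j$ deleted. Let $\overline T$, $\overline T_{(i)}$ and $\tilde T$ be the averages of $T_{(k)}$ over $k$, of $T_{(i,j)}$ over $j$, and of $T_{(i,j)}$ over all pairs. Define
$$V_k=\overline T-T_{(k)},\qquad\tilde V_i=\tilde T-\overline T_{(i)},\qquad W_{ij}=\tilde T-\overline T_{(i)}-\overline T_{(j)}+T_{(i,j)},$$
$$\hat v=\frac1m\sum_kV_k^2,\qquad\hat\alpha=\frac1{m\hat v^{3/2}}\sum_kV_k^3,\qquad\hat\kappa=\frac{\tau^2}{m^2\hat v^{3/2}}\sum_{i\ne j}W_{ij}\tilde V_i\tilde V_j,$$
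with $\hat\alpha=\hat\kappa=0$ if $\hat v=0$. Substituting $\hat\alpha,\hat\kappa$ for $\alpha,\kappa$ in $G$ gives the empirical expansion $\hat G$. For $m=n$ this is the construction of Bloznelis [4], which adapts that of Putter and van Zwet [14] for independent observations.

Smoothness of $T$ is measured by differences. Let $D^iT$ be $T$ minus the value obtained on replacing $X_i$ by $X_{n+i}$. Write
$$\mathbb D_j=D^1\cdots D^j,\qquad\delta_j=\mathbf E(n_*^{j-1}\mathbb D_jT)^2,\qquad\delta=\delta_3/\zeta^2,$$
$$\beta_s=\mathbf E|\xi_1|^s,\qquad\gamma_r=\mathbf E|\psi_{12}|^r .$$

Theorem 2.2 of [4] shows that $\hat G$, with $m=n$, approximates the distribution function of $(T-\mathbf ET)/\sigma_T$ within $o_P(\tau^{-1})$. Here $\sigma_T^2=\mathbf{Var}\,T\asymp1$. Besides a non-lattice condition, that theorem assumes
$$\beta_s+\gamma_r=O(1)\ \text{ for some } s>3,\ r>2,\qquad\delta_2=o(n^{-1/3}),\qquad\delta_3=o(\tau^{-1}).\tag{1.1}$$
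We weaken each part of (1.1) and obtain a rate of convergence. For $n\le N/3$ we show that no estimator has a better rate.

Section 2 states the results and relates them to earlier work. Section 3 contains the proofs, except for three technical lemmas, which are proved in Section 4.

## 2. RESULTS

We consider a sequence of pairs $(\mathcal X,\varphi)$ with $n_*\to\infty$ and suppress its index. A constant $B\ge1$ is fixed, and we assume that
$$n_*\le m\le\min\{n,Bn_*\}.\tag{2.1}$$
Thus $m=n_*$ is always allowed, and $m=n$ is allowed, for large $B$, if $p$ stays away from 1. Write $\|\cdot\|_\infty$ for the supremum norm, $\chi(x)=\min\{x^2,|x|^{3/2}\}$, and
$$\Psi(t)=|\mathbf Ee^{it\xi_1}|,\qquad\rho(\eta)=\inf_{0<t\le\eta}\frac{1-\Psi(t)}{\min\{t^2,1\}},$$
$$\Lambda_1=\mathbf E\min\{\tau^{-1}|\xi_1|^3,\ \tau^{-2}\xi_1^4\},\qquad\Lambda_2=\tau^4\,\mathbf E\chi(\psi_{12}/\tau^3).$$

### 2.1. Edgeworth expansions

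We begin with a bound for the expansion with known coefficients.

**Theorem 2.1.** *Let $n_*\ge4$, $1\le\eta\le\tau$, $\beta_3\le B$ and $\rho(\eta)\ge1/B$. Then*
$$\|F-G\|_\infty\le\frac{c_0}{\tau\eta}+C\Big(\Lambda_1+\Lambda_2+\frac{\delta^{1/2}}{\tau}\Big),$$
*where $c_0$ is an absolute constant and $C$ depends only on $B$.*

Given $s\ge3$, $r\ge3/2$ and $0\le\lambda\le1$, let $\mathcal C$ be the class of pairs $(\mathcal X,\varphi)$, with the given $n$ and $N$, for which
$$\beta_s\le B,\qquad\gamma_r\le B,\qquad\delta\le B\tau^{-2\lambda},\qquad\rho(\tau^\lambda)\ge1/B .$$
Put
$$\varepsilon=\tau^{-\lambda}+\tau^{6/s-2}+\tau^{2/s+2/r-2}+\omega,\qquad\omega=\tau^{-1}\big(\min\{\tau^3,N^{2/r}\}\big)^{(2-r)_+}.$$
The next theorem is the main result.

**Theorem 2.2.** *Assume (2.1). Uniformly over $\mathcal C$, we have $\|F-\hat G\|_\infty=O_P(\varepsilon/\tau)$.*

For example, the error is $O_P(\tau^{-2})$ if $s\ge6$, $1/s+1/r\le1/2$ and $\lambda=1$. At the borderline orders of moments we have the following.

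**Theorem 2.3.** *Assume (2.1), and suppose that*

*(i) $\beta_3=O(1)$, and $\mathbf E|\xi_1|^3\mathbb I\{|\xi_1|^3>b\tau^2\}\to0$ for every $b>0$;*

*(ii) $\gamma_r=O(1)$ for some $r>3/2$, and $\tau\Lambda_2\to0$;*

*(iii) $\delta\to0$, and $\liminf\rho(\eta)>0$ for every fixed $\eta$.*

*Then $\|F-\hat G\|_\infty=o_P(\tau^{-1})$.*

*Condition (ii) holds if the variables $|\psi_{12}|^{5/3}$ are uniformly integrable. If $p$ stays away from 0 and 1, uniform integrability of $|\psi_{12}|^{8/5}$ suffices.*

*Remark 2.1.* By (3.1) and (3.2) below, $\sigma_T^2=\zeta^2+O\big(\tau^{-2}(\zeta^2+\gamma_2\zeta^2+\delta_3)\big)$. Hence, if $\gamma_2$ is bounded, Theorems 2.2 and 2.3 also hold with $\sigma_T$ in place of $\zeta$. This relation and (3.3) show that the hypotheses of [4, Theorem 2.2] imply (i)–(iii). So Theorem 2.3 contains that theorem when $p$ stays away from 1. When $p\to1$, it uses fewer deletions than [4]. No condition on $\delta_2$ is needed in either case.

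For known coefficients, Bloznelis and Götze [5], [6] obtained the remainder $O(\tau^{-2})$ under Cramér's condition. They assumed fourth moments of both $\xi$ and $\psi$, a second moment of the cubic kernel, and $\delta_4=O(\tau^{-2})$. Theorem 2.1 gives this remainder under $\rho(\tau)\ge1/B$, $\beta_4+\gamma_2=O(1)$ and $\delta=O(\tau^{-2})$.

The exponent $5/3$ is familiar for independent observations. It suffices for the Berry–Esseen bound for $U$-statistics [9] and cannot be lowered there [2]. Jing and Wang [12] proved the one-term expansion for $U$-statistics, with known coefficients, under moments of orders 3 and $5/3$. Jing, Liu, Wang and Zhou [11], settling conjectures of [3], proved an adjusted normal approximation with error linear in the variance of the nonlinear part, and a Studentized Berry–Esseen bound under the $5/3$ moment. These papers treat neither sampling without replacement nor estimated expansions.

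Our proofs borrow several known devices. These are conditioning on all but a block of observations [15], smoothing with a random bandwidth [1], [6], one-sided smoothing kernels [13], [11], and the Erdős–Rényi representation [8]. We combine them with the standard symmetrization by random signs and with hypercontractivity [7].

### 2.2. Accuracy of the jackknife estimators

Write $\bar r=\min\{r,2\}$.

**Lemma 2.1.** *Assume (2.1), and let $\beta_s$, $\gamma_r$, $\delta$ be bounded, where $s\ge3$ and $r\ge3/2$. Then*
$$|\hat\alpha-\alpha|+|\hat\kappa-\kappa|=O_P\big(\tau^{6/s-2}+\tau^{2/s+2/r-2}+\tau^{6/\bar r-4}+\delta^{1/2}\big).$$
*If also $r>3/2$, $\delta\to0$ and condition (i) holds, then the left side is $o_P(1)$.*

*Remark 2.2.* Some restriction like (2.1) is needed. Take $2\le r<3$, $N$ even and $N-n=\lfloor\log N\rfloor$, and pair off the units. Let $\xi$ be bounded, $R=0$, and $\psi(x,x')=N^{1/r}\big(\mathbb I\{x,x'\text{ are partners}\}-(N-1)^{-1}\big)$. Then $\gamma_r=O(1)$ and $\delta=0$. Take $m=n$. Up to centering, $V_k/\sigma_1$ equals $\xi_k$, less $N^{1/r}\tau^{-2}$ if the partner of $X_k$ is not among $X_1,\dots,X_{n+1}$. With probability tending to 1, there are $n_*-1$ such indices. Hence $\hat\alpha\sim-N^{3/r-1}n_*^{-2}\to-\infty$ in probability.

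### 2.3. A lower bound

By an *estimator* we mean any function $\hat F$ computed from $n$, $N$, the units $X_1,\dots,X_{n+2}$, and the values of $\varphi$ at the $n$-subsets of these units.

**Theorem 2.4.** *Given $s\ge3$, $r\ge3/2$ and $0\le\lambda\le1$, there are $B_0,n_0,c>0$ with the following property. If $B\ge B_0$ and $n_0\le n\le N/3$, then every estimator satisfies*
$$\sup_{\mathcal C}\mathbf P\{\|F-\hat F\|_\infty\ge c\,\varepsilon/\tau\}\ge c .$$

Thus $\varepsilon/\tau$ is the minimax rate for $n\le N/3$. In that range, uniform accuracy $o_P(\tau^{-1})$ over $\mathcal C$ is possible exactly when $s>3$, $\lambda>0$ and $\omega\to0$. The last condition means $r>5/3$ if $N\ge\tau^{5/2}$, and $r>8/5$ if $N\asymp n$. We do not claim optimality for $n>N/3$.

## 3. PROOFS

By $c,C$ we denote positive constants that may depend on $B,s,r,\lambda$, and by $c_0$ absolute constants. Write $[x]_i=x(x-1)\cdots(x-i+1)$. Subsection 3.1 collects moment bounds. Theorems 2.1–2.3 are proved in 3.2, Lemma 2.1 in 3.3, and Theorem 2.4 in 3.4.

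**3.1.** We use the following facts from [5]; see also [4, Section 3.1]. The conditional mean of $g_j(X_{i_1},\dots,X_{i_j})$, given fewer than $j$ of the variables $X_1,\dots,X_N$, is zero. The $U_j$ are uncorrelated. Each $U_j$ equals $(-1)^j$ times the corresponding sum over $X_{n+1},\dots,X_N$. Finally,
$$\mathbf EU_j^2=\frac{\binom nj\binom{N-n}j}{\binom{N-j}j}\mathbf Eg_j^2,\qquad\mathbf E(\mathbb D_iT)^2=2^i\sum_{j=i}^{n_*}\frac{[j]_i[N-j+1]_i}{[n]_i[N-n]_i}\mathbf EU_j^2.\tag{3.1}$$
For $i\le3\le j\le n_*$, the last fraction is of order $(j/n_*)^i$. Applying the identity to $R$, and comparing with the case $i=3$, gives
$$\mathbf E(\mathbb D_iR)^2\le c_0\,\delta\,n_*^{-1-i},\qquad i=0,1,2,3.\tag{3.2}$$
Taylor's formula and $\mathbf E\xi_1^2\mathbb I\{|\xi_1|\ge1/2\}\ge3/4$ give
$$\Psi(t)\le1-t^2/3\quad(|t|\le1/\beta_3),\qquad\tfrac3{16}\tau^{-2}\le\Lambda_1\le\beta_3/\tau.\tag{3.3}$$

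A function $h$ on unordered pairs of units decomposes as
$$h(x,x')=\mathbf Eh+f(x)+f(x')+\Pi h(x,x'),\qquad f(x)=\tfrac{N-1}{N-2}\big(\mathbf E(h(X_1,X_2)\mid X_1=x)-\mathbf Eh\big).$$
The kernel $\Pi h$ is degenerate, meaning that its row sums vanish. The maps $h\mapsto f$ and $h\mapsto\Pi h$ are bounded in every $L^u$ by an absolute constant.

**Lemma 3.1.** *For $1\le u\le2$ and any functions $f$ and $h$,*
$$\mathbf E\Big|\sum_{i\le k}(f(X_i)-\mathbf Ef)\Big|^u\le c_0\min\{k,N-k\}\,\mathbf E|f|^u,\qquad\mathbf E\Big|\sum_{i<j\le k}\Pi h(X_i,X_j)\Big|^u\le c_0k^2\,\mathbf E|h|^u .$$
*Consequently, the average of $h$ over the pairs from $X_1,\dots,X_k$ is within $c_0k^{1/u-1}(\mathbf E|h|^u)^{1/u}$ of $\mathbf Eh$ in $L^u$.*

*Proof.* For $u=1$ use the triangle inequality, passing to the complement of the sample in the first sum if $k>N/2$. For $u=2$ use the first formula in (3.1). The Riesz–Thorin theorem gives the remaining cases. The last assertion follows from the decomposition of $h$. ∎

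**3.2.** Let $\theta_1,\dots,\theta_n$ be independent symmetric signs, with expectation $\mathbf E_\theta$. For a function $f=\sum_Af_A\prod_{i\in A}\theta_i$, put
$$\|f\|_u^u=\mathbf E_\theta|f|^u,\qquad\|f\|=\|f\|_2,\qquad\|f\|_*^2=\sum_A(1+|A|)^3|f_A|^2,$$
and $\partial_if=\frac12(f|_{\theta_i=1}-f|_{\theta_i=-1})$. Bonami's inequality [7] states that $\|f\|_4\le3^{k/2}\|f\|$ for real $f$ of degree at most $k$. By Hölder's inequality, the norms $\|f\|_u$, $1\le u\le4$, are then equivalent for $k\le2$.

For an affine function $L=l_0+\sum l_i\theta_i$, put $\mu(t)=\sum_{i\ge1}\sin^2(tl_i)$. Call $L$ *$a$-regular* if
$$\mu(t)\ge t^2/16\quad(0\le t\le\tau^{1/3}),\qquad\mu(t)\ge a\min\{t^2,\tau^2\}\quad(0\le t\le\tau\eta).$$
Define
$$\mathcal I[f](x)=\frac12-\frac1\pi\int_0^\infty\mathrm{Im}\big(e^{-itx}f(t)\big)\frac{dt}t,\qquad g(t)=\mathbf E_\theta\big[e^{itL}(1+itQ)\big]\,\mathbb I\{t\le\tau^{1/3}\}.$$
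The next three lemmas are proved in Section 4. In the first, $L,Q,R$ are nonrandom functions of $\theta$.

**Lemma 3.2.** *Let $0<a\le1$ and $1\le\eta\le\tau$. Let $L$ be affine, $Q$ of degree at most two, and $R$ arbitrary. Then $|\mathcal I[g]|\le c_0+\tau^{1/3}\|Q\|$.*

*If $L$ is $a$-regular, then $|\mathcal I[g]|\le c_0(1+\|Q\|)$. In that case there are constants $d_a\in(0,1)$ and $C_a$, depending only on $a$, such that*
$$\sup_x\big|\mathbf P_\theta\{L+Q+R\le x\}-\mathcal I[g](x)\big|\le c_0d+C_a\tau^{-2}$$
*whenever $d:=\|Q\|^2+\|R\|_*+(\tau\eta)^{-1}+8/(a\tau^2)\le d_a$.*

Suppose now that $n\le N/2$. Take $\theta$ independent of $X=(X_1,\dots,X_N)$. Form a sample by choosing $X_i$ if $\theta_i=1$ and $X_{n+i}$ otherwise. This is again a simple random sample. Given $X$, the parts $L,Q,R$ of $S$ become functions of $\theta$ of the kind considered in Lemma 3.2, with $l_i=(\xi_i-\xi_{n+i})/(2\tau)$.

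**Lemma 3.3.** *Under the conditions of Theorem 2.1, if $\tau\ge\tau_0(B)$, then $L$ is $(128B^3)^{-1}$-regular outside an event of probability at most $C\tau^{-3}$.*

**Lemma 3.4.** *If $\beta_3\le B$, then $|\kappa|\le C\tau^2(\Lambda_1+\Lambda_2)$. If also $\tau\ge\tau_0(B)$, then $\|\mathcal I[\mathbf Eg]-G\|_\infty\le C(\Lambda_1+\Lambda_2)$.*

*Proof of Theorem 2.1.* Passing to the complement of the sample interchanges $p$ and $q$ and changes the sign of $\xi$. It leaves $G$ and the hypotheses unchanged, so we may assume $n\le N/2$. We may also assume that $\tau$ is large. Otherwise the assertion follows from (3.3) and the bound for $\kappa$ in Lemma 3.4.

We first show that
$$\mathbf E\|R\|_*^2\le c_0\delta/\tau^2,\qquad\mathbf E\chi(\|Q\|)\le c_0\Lambda_2.\tag{3.4}$$
The sum $\sum_A[|A|]_jR_A^2$ equals the sum of $\|\partial_{i_1}\cdots\partial_{i_j}R\|^2$ over distinct indices. Its mean is therefore $[n]_j4^{-j}\mathbf E(\mathbb D_jR)^2$, and (3.2) gives the first bound.

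For the second, put $\psi'=\psi\,\mathbb I\{|\psi|\le\tau^3\}$ and $\psi''=\psi-\psi'$. Then $\psi=\Pi\psi'+\Pi\psi''$, and correspondingly $Q=Q'+Q''$. By the equivalence of norms,
$$\chi(\|Q\|)\le4\|Q'\|^2+4\|Q''\|^{3/2}\le c_0\,\mathbf E_\theta\big(Q'^2+|Q''|^{3/2}\big).$$
Lemma 3.1 with $u=2$ and $u=3/2$ now proves (3.4).

Let $\Delta=\sup_x|\mathbf P_\theta\{S\le x\}-\mathcal I[g](x)|$ and $a=(128B^3)^{-1}$. If $L$ is $a$-regular, then
$$\Delta\le c_0(\tau\eta)^{-1}+C\big(\chi(\|Q\|)+\|R\|_*+\tau^{-2}\big).$$
For $d\le d_a$ this is Lemma 3.2. For $d>d_a$ we have $\|Q\|^2+\|R\|_*\ge d_a/2$, and it follows from $\Delta\le c_0(1+\|Q\|)$.

If $L$ is not $a$-regular, Young's inequality gives $\Delta\le c_0+\tau^{1/3}\|Q\|\le c_0(\tau+\chi(\|Q\|))$. This case has probability at most $C\tau^{-3}$. Taking expectations and using (3.3), (3.4) and Lemma 3.4 completes the proof. ∎

*Proof of Theorem 2.2.* It suffices to prove the bound along every sequence of members of the classes $\mathcal C$. We have
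$$\tau\Lambda_1\le B\tau^{3-\min\{s,4\}}\le B(\tau^{6/s-2}+\tau^{-1}).$$
Since $\chi(x)\le|x|^{\bar r}$, we have $\tau\Lambda_2\le B\tau^{5-3\bar r}$. Since $\max|\psi|^{\bar r}\le BN^2$, we also have $\tau\Lambda_2\le\gamma_2/\tau\le C\tau^{-1}N^{2(2-\bar r)/\bar r}$. Thus
$$\tau\Lambda_2\le C\omega.\tag{3.5}$$
Theorem 2.1 with $\eta=\tau^\lambda$ yields $\|F-G\|_\infty\le C\varepsilon/\tau$. Next, $N\ge\tau^2$ implies $\omega\ge\tau^{8/\bar r-5}\ge\tau^{6/\bar r-4}$. Hence Lemma 2.1 gives $\|G-\hat G\|_\infty=O_P(\varepsilon/\tau)$. ∎

*Proof of Theorem 2.3.* By (i),
$$\tau\Lambda_1\le\beta_3\tau^{-1/3}+\mathbf E|\xi_1|^3\mathbb I\{|\xi_1|^3>\tau^2\}\to0.$$
Apply Theorem 2.1 with a fixed $\eta$ and a constant $B$ depending on $\eta$. It gives $\limsup\tau\|F-G\|_\infty\le c_0/\eta$. Let $\eta\to\infty$ and use Lemma 2.1.

For the two sufficient conditions, first note that $\tau\Lambda_2\le\mathbf E|\psi_{12}|^{5/3}\min\{1,|\psi_{12}|^{1/3}/\tau\}$. This tends to zero if $|\psi_{12}|^{5/3}$ is uniformly integrable. If $|\psi_{12}|^{8/5}$ is uniformly integrable, then $\max|\psi|^{8/5}=o(N^2)$. Therefore $\tau\Lambda_2\le\tau^{-1}\gamma_{8/5}\max|\psi|^{2/5}=o(N^{1/2}/\tau)$, which is $o(1)$ when $N\asymp\tau^2$. ∎

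**3.3.** *Proof of Lemma 2.1.* The estimators are invariant under increasing affine changes of $T$. We may therefore take
$$T=\sum\xi_i+\tau^{-2}\sum_{i<j}\psi_{ij}+R',\qquad R'=\tau R.$$
By (2.1), $m\asymp\tau^2$. Let $r^*=\bar r/(\bar r-1)\in[2,3]$, and put $x=m^{3/s-1}$ and $y=m^{3/\bar r-2}$. Then $x\le1$ and $m^{-1/2}\le y\le1$.

For a vector indexed by $K_1$ or $K_2$, or an array indexed by pairs, let $|\cdot|_u$ be the $L^u$ norm for the uniform measure on the indices. For vectors,
$$|z|_v\le Cm^{1/u-1/v}|z|_u,\qquad u\le v\le\infty.\tag{3.6}$$

*Step 1: representations.* Up to a term free of $k$, we have $T_{(k)}=-\xi_k-b_k+R'_{(k)}$, where $b_k=\tau^{-2}\sum_{l\le n+1,\,l\ne k}\psi_{kl}$. Lemma 3.1, applied conditionally on $X_k$, bounds the $L^{\bar r}$ norm of $b_k$ by $Cm^{1/\bar r-1}$. The average of the $\xi_k$ is $O_P(m^{-1/2})$. By convexity and (3.2), the centered values $R'_{(k)}$ have second moment at most $\mathbf E(\mathbb D_1R')^2\le C\delta/m$. Hence
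$$V_k=\xi_k+z_k,\qquad|z|_{\bar r}=O_P(m^{1/\bar r-1}).\tag{3.7}$$

Next decompose the array $R'_{(i,j)}$ as in 3.1, with $K_2$ as the population. It becomes a constant plus $-a_i'-a_j'+\tau^{-2}e'_{ij}$, where $\sum a'_i=0$ and $e'$ is degenerate.

For distinct $i,j,k,l\in K_2$, the difference $R'_{(i,k)}-R'_{(j,k)}$ is distributed as $\mathbb D_1R'$. Likewise $R'_{(i,j)}-R'_{(i,l)}-R'_{(k,j)}+R'_{(k,l)}$ is distributed as $\mathbb D_2R'$. By exchangeability and the vanishing sums, $a'$ and $e'$ are uncorrelated, and distinct entries of $a'$ have nonpositive covariance. Entries of $e'$ have nonpositive covariance if they share one index, and nonnegative covariance if they share none. It follows that
$$2\mathbf Ea_i'^2\le\mathbf E(\mathbb D_1R')^2\le C\delta/m,\qquad4\mathbf Ee_{ij}'^2\le\tau^4\mathbf E(\mathbb D_2R')^2\le C\delta .$$

Treating the linear and quadratic parts as before, we find that $T_{(i,j)}$ is a constant plus $-a_i-a_j+\tau^{-2}e_{ij}$. Here $e=\psi+e'$, $\sum a_i=0$ and $|a-\xi|_{\bar r}=O_P(m^{1/\bar r-1})$. Let $\bar e_i$ and $\bar e$ be the row averages and the overall average of $e$. Direct substitution gives
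$$\tilde V_i=\tfrac m{m+1}a_i-\tau^{-2}(\bar e_i-\bar e),\qquad\tau^2W_{ij}=e_{ij}-f_i-f_j,\qquad f_i=\bar e_i-\tfrac12\bar e+\tfrac{\tau^2}{m+1}a_i .$$
Since $|e|_{\bar r}=O_P(1)$, we obtain $|f|_{\bar r}=O_P(1)$. Also, $\tilde z=\tilde V-\xi$ satisfies the bound in (3.7).

*Step 2: removal of the perturbations.* By (3.6) and (3.7),
$$|z|_{r^*}+|\tilde z|_{r^*}=O_P(y),\qquad|z|_3^3=O_P(y^2),\qquad|z|_2=O_P(m^{2/\bar r-3/2}).$$
The last bound is both $O_P(y)$ and $o_P(1)$. It bounds $|V^2-\xi^2|_1$ as well. Further,
$$|\xi^2z|_1\le|\xi|_{2r^*}^2|z|_{\bar r}=O_P\big(m^{1/\bar r-1}+m^{2/s+2/\bar r-2}\big)=O_P\big(y+(xy)^{2/3}\big).$$
Hence $|V^3-\xi^3|_1=O_P(y+(xy)^{2/3})$. Note that $(xy)^{2/3}\le x+y$.

We have $\sum\tilde V_i=0$ and $|\tilde V|_{r^*}=O_P(1)$. Therefore
$$m^{-2}\Big|\sum_{i\ne j}(f_i+f_j)\tilde V_i\tilde V_j\Big|=2m^{-2}\Big|\sum_if_i\tilde V_i^2\Big|\le Cm^{-1}|f|_{\bar r}|\tilde V|_{r^*}|\tilde V|_\infty=O_P(m^{-1/2}).$$
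Hölder's inequality gives
$$m^{-2}\sum_{i\ne j}|e_{ij}\tilde V_i\tilde V_j-\psi_{ij}\xi_i\xi_j|\le C|e'|_2|\tilde V|_2^2+C|\psi|_{\bar r}|\tilde z|_{r^*}\big(|\xi|_{r^*}+|\tilde V|_{r^*}\big)=O_P(\delta^{1/2}+y).$$

*Step 3: the leading averages.* The kernel $\psi_{12}\xi_1\xi_2$ is bounded in $L^u$, where $1/u=1/r+1/s\le1$. In particular $\kappa=O(1)$. By Lemma 3.1, the averages of $\xi_k^2$, $\xi_k^3$ and $\psi_{ij}\xi_i\xi_j$ differ from $1$, $\alpha$ and $\kappa$ by, respectively,
$$O_P(m^{-1/2}+m^{2/s-1}),\qquad O_P(m^{-1/2}+x),\qquad O_P(m^{-1/2}+m^{1/s+1/r-1}).$$
In particular $\hat v\to1$ in probability. Together with Step 2, this proves the first assertion.

If $r>3/2$ and $\delta\to0$, all the errors above tend to zero, except possibly that of the average of $\xi_k^3$. By truncation, the mean absolute value of this error is at most
$$(b\beta_3)^{1/2}+2\mathbf E|\xi_1|^3\mathbb I\{|\xi_1|^3>b\tau^2\}$$
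for every $b>0$. It tends to zero by (i). ∎

**3.4.** *Proof of Theorem 2.4.* We use the two-point method. Here $\tau^2\asymp n$, and $n$ is large. The constants do not depend on $B$.

Let $\mathcal X=\{1,\dots,N\}$ and $k_0=\lceil N/n\rceil$. Fix a set $\mathcal Z$ of $4k_0$ units. Since $|\mathcal Z|/N\asymp1/n$, the units $X_1,\dots,X_{n+2}$ avoid $\mathcal Z$ with probability at least $c$. Let $y$ vanish on $\mathcal Z$ and take equally spaced values, symmetric about zero, on the other units, with $\mathbf Ey^2(X_1)=1$. Then $|y|\le2$. Put $T_0=\tau^{-1}\sum_{i\le n}y(X_i)$.

Suppose that $\beta_3\le C$ and $\eta\le\tau$. Suppose also that $\xi=by+b'+o(1/\eta)$ uniformly outside $\mathcal Z$, with constants $b\to1$ and $b'$. Comparison with the uniform distribution gives $\Psi(t)\le|\sin(\sqrt3t)/(\sqrt3t)|+o(1)$, uniformly for $0<t\le\eta$. By (3.3), $\rho(\eta)\ge c$. This verifies the Cramér condition in all the examples below. In particular, Theorem 2.1 gives $\|F_0-\Phi\|_\infty\le c_0\tau^{-2}$, where $F_j$ denotes the distribution function $F$ for $T_j$.

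We construct $T_1,T_3$ and, for $r<2$, $T_2$, all in $\mathcal C$ for large $B$. With probability at least $c$, each will agree with $T_0$ at all $n$-subsets of $\{X_1,\dots,X_{n+2}\}$. The numbers $\Delta_j=\tau\|F_j-F_0\|_\infty$ will satisfy
$$\Delta_1\ge c(\tau^{6/s-2}+\tau^{2/s+2/r-2})-C\omega,\qquad\Delta_2\ge c\omega,\qquad\Delta_3\ge\tau^{-\lambda}.\tag{3.8}$$
As $\omega=\tau^{-1}$ for $r\ge2$, some $\Delta_j$ is then at least $c\varepsilon$. On the event of agreement, $\hat F$ is the same for $T_0$ and $T_j$. It is therefore at distance at least $\Delta_j/(2\tau)$ from $F_0$ or from $F_j$, and the theorem follows.

*First example: outlying units.* Choose $A\subset\mathcal Z$ of size $k_0$, and put $\pi_0=k_0/N\asymp1/n$. Let $M$ be the number of sampled units in $A$, and set
$$T_1=T_0+\tau^{-1}n^{1/s}M+\tau^{-2}n^{1/r}MT_0 .$$
We have $\tau MT_0=\sum_{i<j}h(X_i,X_j)$ with $h(x,x')=\mathbb I_A(x)y(x')+y(x)\mathbb I_A(x')$. Also $\Pi h=h-\frac{k_0}{N-2}(y(x)+y(x'))$. Thus $\delta=0$ and
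$$\zeta\xi=by+n^{1/s}(\mathbb I_A-\pi_0),\qquad\zeta\psi=n^{1/r}\Pi h,\qquad b=1+O(n^{1/r-1}),\qquad\zeta\to1 .$$
The moments $\beta_s$ and $\gamma_r$ are bounded. Using $y\,\mathbb I_A=0$ and the symmetry of $y$, we find $\alpha\sim n^{3/s}\pi_0$ and $\kappa\sim2n^{1/s+1/r}\pi_0$. Since $q-p\ge1/3$,
$$\tau\|G-\Phi\|_\infty\ge c(n^{3/s-1}+n^{1/s+1/r-1}).$$
Moreover $\tau\Lambda_1\le\beta_4/\tau=O(\tau^{-1})+o(n^{3/s-1})$. Theorem 2.1 with $\eta=\tau$, together with (3.5), gives the first bound in (3.8).

*Second example: rare pairs.* Let $r<2$. Put
$$k=\lceil N\tau^{-3r/2}\rceil\le k_0,\qquad w=\tau^{-3}(N/k)^{2/r}\le1 .$$
Then $kp\le4/3$ and $w\tau^3\asymp\min\{\tau^3,N^{2/r}\}$, whence $w^2(kp)^2\asymp\omega/\tau$.

Choose four disjoint $k$-subsets of $\mathcal Z$. Let $M_1,\dots,M_4$ be their sample counts and $M=\sum M_i$. Set
$$T_2=T_0+Y,\qquad Y=w(M_1-M_2)(M_3-M_4).$$
The statistic $Y$ is quadratic with a degenerate kernel. So $\xi=y$, $\zeta=1$, $\delta=0$ and $\gamma_r\le C(w\tau^3)^r(k/N)^2=C$.

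Let $f(x)=e^{-x^2/2}$ and $f_b(x)=f(x)-\frac12(f(x+b)+f(x-b))$. Interchanging the first two subsets preserves $T_0$ and changes the sign of $Y$. Hence $\mathbf Ef(T_0)-\mathbf Ef(T_2)=\mathbf Ef_Y(T_0)$. The functions $f_b/\min\{b^2,1\}$ are uniformly bounded and uniformly Lipschitz. The standard normal mean of $f_b$ is $2^{-1/2}(1-e^{-b^2/4})\ge c\min\{b^2,1\}$.

Given the four counts, $\tau T_0$ is a sum of $n-M$ draws from the remaining $N-4k$ units. Completing it to $n$ draws changes $T_0$ by at most $2M/\tau$. The completed sum, divided by $\tau$, is asymptotically standard normal [8]. Consequently
$$\mathbf Ef_Y(T_0)\ge c\,\mathbf E\min\{Y^2,1\}-C\tau^{-1}\mathbf E\,Y^2M .$$
The event $M_1=M_3=1$, $M_2=M_4=0$ has probability at least $c(kp)^2$. Since $\mathbf E[M]_j\le(4kp)^j$,
$$\mathbf EY^2M\le w^2\mathbf EM^5\mathbb I\{M\ge2\}\le Cw^2(kp)^2.$$
Thus $\mathbf Ef_Y(T_0)\ge c\omega/\tau$. As $f$ has total variation 2, the second bound in (3.8) follows.

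*Third example: a smooth perturbation.* Fix a smooth function $J$ vanishing outside $(1,3)$, with $J(2)=1$. Put
$$T_3=T_0+bJ(T_0),\qquad b=K\tau^{-1-\lambda}.$$
The required agreement holds on $\{T_0\le0\}$, an event whose probability tends to $1/2$.

We have $|\mathbb D_jJ(T_0)|\le c_0\tau^{-j}$ for $j\le3$. For any statistic, the degeneracy of its kernels shows that $\mathbf E(\mathbb D_jT\mid X_1,\dots,X_j)$ equals $\frac N{N-1}g_1(X_1)$ for $j=1$ and $\frac{N-1}{N-3}g_2(X_1,X_2)$ for $j=2$. Hence, for $T_3$,
$$\zeta=1+O(b),\qquad\xi=y+O(b),\qquad|\psi|\le c_0K,\qquad\delta\le c_0K^2\tau^{-2\lambda}.$$
Since $b\tau^\lambda\to0$, the statistic $T_3$ belongs to $\mathcal C$ for large $B$.

For large $n$, the map $x\mapsto x'=(x+bJ(x)-\mathbf ET_3)/\zeta$ is increasing, so $F_3(x')=F_0(x)$. The second difference of $x'-x$ over $x=1,2,3$ is $-2b/\zeta$. Thus $|x'-x|\ge b/(2\zeta)$ at one of these points. There
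$$|F_3(x')-F_0(x')|\ge|\Phi(x)-\Phi(x')|-c_0\tau^{-2}\ge\tau^{-1-\lambda},$$
provided $K$ is a large absolute constant. This proves (3.8). ∎

## 4. PROOFS OF THE TECHNICAL LEMMAS

**4.1.** *Proof of Lemma 3.2.* All constants here are absolute unless marked by $a$.

*Step 1: oscillation.* Let $\ell=a_0+\sum a_i\theta_i$ and $\nu=\sum_{i\ge1}\sin^2a_i$. The squared moduli of the coefficients of $e^{i\ell}$ form the law of a random set $\mathcal A$, which contains each $i$ independently with probability $\sin^2a_i$. Since $\mathbf E2^{-|\mathcal A|}\le e^{-\nu/2}$, we have $\mathbf P\{|\mathcal A|\le j\}\le2^je^{-\nu/2}$. Taking $j=\nu/2$ shows that $\mathbf E(1+|\mathcal A|)^{-3}\le c_0(1+\nu)^{-3}$. Parseval's identity and the Cauchy–Schwarz inequality therefore give
$$|\mathbf E_\theta fe^{i\ell}|\le c_0\|f\|_*(1+\nu)^{-3/2},\qquad|\mathbf E_\theta fe^{i\ell}|\le4\|f\|e^{-\nu/4}\quad\text{if }\deg f\le4.\tag{4.1}$$
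The integrals $\int_0^bt^{-1}\sin(tx)\,dt$ are uniformly bounded. So $|\mathcal I[g]|\le c_0+\int_0^{\tau^{1/3}}|\mathbf E_\theta Qe^{itL}|\,dt$, and both bounds for $|\mathcal I[g]|$ follow.

*Step 2: smoothing.* Let $H$ be a probability density of Schwartz class whose Fourier transform is supported in $[-1,1]$. Let $H_1$ be its convolution with $(1+|x|)^{-5}$. Then $H_1\ge c(1+|x|)^{-5}$ and $|H_1'|\le c_0(1+|x|)^{-5}$. For a large constant $K$, the functions $H_\pm=H\pm KH_1'$ have integral 1 and satisfy
$$\int_{-\infty}^xH_-\le\mathbb I\{x\ge0\}\le\int_{-\infty}^xH_+ .$$
Their Fourier transforms $k_\pm$ vanish outside $[-1,1]$ and have three bounded continuous derivatives.

Choose the bandwidth
$$h=d+\sum_i(\partial_iQ)^2 .$$
It has degree at most two, and $\|h\|\le d+6\|Q\|^2\le7d$ by Bonami's inequality. Let $S=L+Q+R$. Evaluate the inequalities for $H_\pm$ at $(x-S)/h$ and average over $\theta$. Fourier inversion gives
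$$\mathcal I[f_-](x)\le\mathbf P_\theta\{S\le x\}\le\mathcal I[f_+](x),\qquad f_\pm(t)=\mathbf E_\theta\,e^{itS}k_\pm(th).$$
We drop the sign. Since $f(t)=0$ for $t\ge1/d$, it remains to bound $\int_0^\infty|f-g|\,dt/t$. Put $t_0=d^{-1/6}\le\tau^{1/3}$.

*Step 3: small frequencies.* By Taylor's formula,
$$e^{it(Q+R)}k(th)=1+itQ+\big[itR+k'(0)th-\tfrac12t^2Q^2\big]+O\big(t^3|Q|^3+t^2(|Q|+|R|+h)(|R|+h)\big).$$
The bracket has $\|\cdot\|_*$-norm at most $c_0(t+t^2)d$. The remainder has mean at most $c_0(t^2+t^3)d^{3/2}$. By (4.1) and regularity,
$$\int_0^{t_0}|f-g|\frac{dt}t\le c_0d\int_0^\infty\frac{(1+t)\,dt}{(1+t^2)^{3/2}}+c_0d^{3/2}t_0^3\le c_0d .$$
Also $|g(t)|\le4(1+t)e^{-t^2/64}$, so $\int_{t_0}^\infty|g|\,dt/t\le c_0d$.

*Step 4: large frequencies.* We shall show that, for small $d$,
$$|f(t)|\le C_a\big(d^{13/12}+t^2d^2\tau^{-2}\big),\qquad t_0\le t\le1/d.\tag{4.2}$$
Integration against $dt/t$ gives $C_a(d^{13/12}\log(1/d)+\tau^{-2})\le d+C_a\tau^{-2}$ for $d\le d_a$, which finishes the proof.

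Fix $t$, and put $M=\min\{t^2,\tau^2\}$, $D=d^{-1/18}$ and $\pi_0=D/M$. We have $t\le\tau\eta$, $M\ge d^{-1/3}$ and $t/M\le\max\{d^{1/6},a/8\}=a/8$. Thus $\pi_0<1$ and $\pi_0t\le D$.

For $I\subset\{1,\dots,n\}$, let a superscript $(j)$ denote the sum of the terms of a function with $|A\cap I|=j$. Define
$$y_0=t(h-h^{(0)}),\quad y_1=tQ^{(2)},\quad y_2=tR^{(2)},\quad y_3=t\sum_{j\ge3}R^{(j)},\quad y_4=tR^{(1)},$$
$$\tilde\nu_I=\sum_{i\in I}\sin^2\big(t(l_i+\partial_iQ)\big).$$
We use the inequality $\sin^2(x+y)\ge\frac12\sin^2x-y^2$. If $th\le2$, then $t^2\sum(\partial_iQ)^2\le2t\le aM/4$. By regularity, $\tilde\nu_{\{1,\dots,n\}}\ge aM/4$ in this case.

Now let $I$ contain each index independently with probability $\pi_0$. For each $\theta$ with $th\le2$, Chernoff's bound gives $\tilde\nu_I>aD/8$ except with probability $e^{-aD/32}$. Also $\mathbf P\{|A\cap I|\ge j\}\le(\pi_0|A|)^j$. Apply Markov's inequality to each of the six quantities below. We obtain one set $I$, fixed from now on, for which
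$$\|y_0\|^2\le c_0Dd,\qquad\|y_1\|^2\le c_0D^2d,\qquad\|y_2\|^2\le c_0D^2d^2,\qquad\|y_3\|^2\le c_0D^3d^{7/3},$$
$$\|y_4\|^2\le c_0Dt^2d^2/M,\qquad\mathbf P_\theta\{th\le2,\ \tilde\nu_I\le aD/8\}\le7e^{-aD/32}.\tag{4.3}$$

Given the signs outside $I$, the function $\ell=tS-y_1-y_2-y_3$ is affine in the signs in $I$. Its coefficients are
$$a_i=t(l_i+\partial_iQ)-\partial_iy_1+\partial_iy_4,\qquad i\in I.$$
Let $\nu=\sum_{i\in I}\sin^2a_i$ and $\Sigma_j=\sum_{i\in I}(\partial_iy_j)^2$. Then $\nu\ge\tilde\nu_I/2-2\Sigma_1-2\Sigma_4$. The event
$$\mathcal B=\{th^{(0)}\le1,\ \nu\le aD/32\}$$
depends only on the signs outside $I$. It is contained in the union of the event in (4.3) and the events $\{|y_0|>1\}$, $\{\Sigma_1\ge aD/128\}$ and $\{\Sigma_4\ge aD/128\}$. We have $\mathbf E_\theta y_0^4\le c_0\|y_0\|^4$, $\|\Sigma_1\|\le6\|y_1\|^2$ and $\mathbf E_\theta\Sigma_4=\|y_4\|^2$. Hence
$$\mathbf P_\theta(\mathcal B)\le C_a\big(D^2d^2+t^2d^2/M\big).\tag{4.4}$$

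Finally, expand
$$k(th^{(0)}+y_0)\,e^{i(y_1+y_2+y_3)}=P+O\big(|y_0|^3+|y_1|^3+(|y_0|+|y_1|+|y_2|)|y_2|+|y_3|\big).$$
Here $P$ is the second order Taylor polynomial in $(y_0,y_1)$ plus $ik(th^{(0)})y_2$. By (4.3) and Bonami's inequality, the remainder has mean at most $c_0d^{13/12}$, and $\|P\|\le c_0$.

The function $P$ has degree at most four in the signs in $I$, and it vanishes when $th^{(0)}>1$. So the second bound in (4.1), applied conditionally, gives
$$|\mathbf E_\theta\,\mathbb I_{\mathcal B^c}Pe^{i\ell}|\le c_0e^{-aD/128}.$$
The contribution of $\mathcal B$ to $f(t)$ is at most $c_0\mathbf P_\theta(\mathcal B)$. Together with (4.4), this proves (4.2). ∎

**4.2.** *Proof of Lemma 3.3.* Let $0\le f\le b$. A transposition of two entries of $X$ changes $Z=\sum_{i\le n}f(X_i,X_{n+i})$ by at most $2b$. Azuma's inequality, for the martingale that reveals $X_1,\dots,X_{2n}$, gives
$$\mathbf P\{Z\le\mathbf EZ-x\}\le\exp\{-x^2/(16nb^2)\}.\tag{4.5}$$

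Put $Y_i=|\xi_i-\xi_{n+i}|$. Since $\mathbf EY_i^2\ge2$ and $\mathbf EY_i^3\le8B$, we have $\mathbf EY_i^2\mathbb I\{Y_i\le8B\}\ge1$. By (4.5), $\sum Y_i^2\mathbb I\{Y_i\le8B\}\ge n/2$ except with probability $e^{-cn}$. Since $\sin^2x\ge x^2/2$ for $|x|\le1$, this inequality implies $\mu(t)\ge t^2/16$ for all $0\le t\le\tau/(4B)$.

For $\tau/(4B)\le t\le\tau\eta$, we have
$$\mathbf E\mu(t)\ge\tfrac n2\big(1-\Psi^2(t/\tau)\big)\ge n/(32B^3).$$
By (4.5), except with probability $C\tau^6e^{-cn}$, we have $\mu\ge n/(64B^3)$ on a grid of mesh $\tau^{-4}$ in this interval. Moreover $|\mu'|\le\sum|l_i|\le\tau^4$ except with probability $2\tau^{-3}$, by Markov's inequality. For large $\tau$ this gives $\mu\ge\tau^2/(128B^3)$ throughout the interval. ∎

**4.3.** *Proof of Lemma 3.4.* Put $\bar\xi_i=\max\{1,|\xi_i|\}$ and $Y=\tau^{-2}\bar\xi_1\bar\xi_2\min\{1,\bar\xi_1/\tau\}$. By (3.3),
$$\tau^{-1}\mathbf E\bar\xi_1^3\min\{1,\bar\xi_1/\tau\}\le C\Lambda_1.\tag{4.6}$$
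For nonnegative $f_1,f_2$ we have $\mathbf Ef_1(X_1)f_2(X_2)\le2\,\mathbf Ef_1\,\mathbf Ef_2$. Hence $\tau^4\mathbf E(Y^2+Y^3)\le C\Lambda_1$. The inequality $xy\le\chi(x)+y^2+y^3$, for $x,y\ge0$, yields
$$\Xi:=\tau\,\mathbf E|\psi_{12}|Y\le C(\Lambda_1+\Lambda_2).\tag{4.7}$$
Since $|\kappa|\le\tau^2\Xi$, the first assertion follows.

Let $0\le t\le\tau^{1/3}\le\tau/B$. Enumerate the population as $x_1,\dots,x_N$, and let $I_1,\dots,I_N$ be independent Bernoulli variables with mean $p$. Conditionally on $\sum I_k=n$, they indicate a simple random sample. By degeneracy,
$$L=\tau^{-1}\sum_k\xi(x_k)(I_k-p),\qquad Q=\tau^{-3}\sum_{k<l}\psi(x_k,x_l)(I_k-p)(I_l-p).$$
Put
$$\phi(z)=\mathbf Ee^{iz(I_1-p)},\qquad z_k=(t\xi(x_k)+v)/\tau,\qquad\Theta(t,v)=\prod_k\phi(z_k).$$
All integrals in $v$ below are over $|v|\le\pi\tau$. The Erdős–Rényi formula [8] is
$$f_0(t):=\mathbf Ee^{itL}=A^{-1}\int\Theta\,dv,\qquad A=2\pi\tau\,\mathbf P\Big\{\sum I_k=n\Big\}\ge c,$$
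where the lower bound comes from Stirling's formula.

We need a Gaussian bound for the product, of the type used in [10]. We have $|\phi(z)|\le\exp\{-pq(1-\cos z)\}$. By (3.3), $pq\sum(1-\cos z_k)\ge t^2/3$. Since $|\mathbf Ee^{it\xi_1/\tau}-1|\le t^2/(2\tau^2)$, the same sum is also at least $2v^2/\pi^2-t^2/2$. Combine these bounds with weights $3/4$ and $1/4$. It follows that $|\Theta|$, with up to two factors omitted, is at most $\mathcal D:=Ce^{-c(t^2+v^2)}$. Polynomial factors in $t$ and $v$ will be absorbed into $\mathcal D$ by changing $c$ and $C$.

From $\phi'(z)=ipq(e^{iqz}-e^{-ipz})$ we obtain $|\phi'(z)|\le pq|z|$ and
$$\phi'(z)=-pq\big(z+\tfrac i2(q-p)z^2\big)\phi(z)+O\big(pq\,z^2\min\{1,|z|\}\big),\tag{4.8}$$
$$\phi'(z)=-pq\,z\phi(z)+O\big(pq\,|z|\min\{1,|z|\}\big).\tag{4.9}$$
By (4.9), $\partial_v\Theta=-v\Theta+O(\mathcal D/\tau)$. Integrating gives $\int v\Theta\,dv=O(\tau^{-1}e^{-ct^2})$. By (4.8) and (4.6),
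$$\partial_t\Theta=-\Big(t+\frac{i(q-p)(\alpha t^2+2tv)}{2\tau}\Big)\Theta+O(\Lambda_1\mathcal D).$$
Therefore
$$f_0'(t)=-\Big(t+\frac{i(q-p)\alpha t^2}{2\tau}\Big)f_0(t)+O(\Lambda_1e^{-ct^2}).$$
Solving with $f_0(0)=1$, and using $\tau^{-2}\le C\Lambda_1$, we get
$$f_0(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha(it)^3}{6\tau}\Big)+O(\Lambda_1te^{-ct^2}).\tag{4.10}$$

The same representation gives
$$\mathbf EQe^{itL}=-A^{-1}\tau^{-3}\int\sum_{k<l}\psi(x_k,x_l)\,\phi'(z_k)\phi'(z_l)\prod_{j\ne k,l}\phi(z_j)\,dv .$$
Insert (4.9). The error is $O(\Xi e^{-ct^2})$. By degeneracy, $\sum_{k<l}\psi(x_k,x_l)z_kz_l=\binom N2t^2\kappa/\tau^2$. So the main term is $-\frac{N-1}{2N}t^2\kappa\tau^{-1}f_0(t)$. By (4.7), (4.10) and $|\kappa|\le\tau^2\Xi$,
$$\mathbf EQe^{itL}=\frac{\kappa(it)^2}{2\tau}e^{-t^2/2}+O\big((\Lambda_1+\Lambda_2)e^{-ct^2}\big).\tag{4.11}$$

Now $G=\mathcal I[g_*]$, where
$$g_*(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha+3\kappa}{6\tau}(it)^3\Big).$$
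By (4.10) and (4.11), $|\mathbf Eg(t)-g_*(t)|\le C(\Lambda_1+\Lambda_2)te^{-ct^2}$ for $t\le\tau^{1/3}$. The integral of $|g_*|/t$ over $t>\tau^{1/3}$ is at most $C(1+|\kappa|)\tau^{-2}\le C(\Lambda_1+\Lambda_2)$. Integrating against $dt/t$ proves the lemma. ∎
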